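# The Number and the Positions of the Clusters in Adaptive Bayesian Normal Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the partition of the sample that a Bayesian normal mixture produces when the true density $f_0$ is smooth but is not a finite mixture. The prior is a Dirichlet process or a finite mixture with a Poisson number of components, with an inverse Gamma bandwidth $\sigma$. Under the posterior the cluster centres arrange themselves locally in a lattice, with spacing $2\pi\sigma/\sqrt{\log(n\sigma f_0(x))}$ near $x$. This gives the number of clusters with its exact constant, their sizes, and the limit distribution of their centres. For Gaussian tails the limit is the semicircle law. We also obtain the exact leading term of the log marginal likelihood. The proofs rest on upper and lower bounds, with matching constants, for the prior mass of the mixtures that approximate $f_0$.

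*AMS 2000 subject classifications:* Primary 62G07, 62G20.

*Keywords and phrases:* Bayesian density estimation, number of clusters, marginal likelihood, Szegő quadrature, semicircle law.

## 1. Introduction

A Bayesian mixture model returns both a density and a partition of the sample. The density is well understood. Following Ghosal and van der Vaart [6], Kruijer, Rousseau and van der Vaart [10] proved that a single prior on finite mixtures estimates $\beta$-smooth densities at the minimax rate, up to a logarithmic factor, for every $\beta$. See [20] for Dirichlet process mixtures.

The partition has mostly been studied when the truth is itself a finite mixture [17, 13, 7]. In that case Ascolani [1] recently showed that a Dirichlet process with sufficiently large mass parameter produces of the order of $\log n$ clusters. For other truths, Cai, Campbell and Broderick [3] showed that the number of components of a finite mixture diverges, without giving a rate. Rajkowski [16] studied the most probable partition, and Polyanskiy and Wu [15] bounded the number of atoms of the nonparametric maximum likelihood estimator. These results do not say how many clusters a posterior draw has in the setting of [10], or where they lie.

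In the present work we answer both questions. The usual theory needs only a lower bound on the prior mass near $f_0$, and tolerates logarithmic losses in its exponent. We need the exponent up to a factor $1+o(1)$, from both sides. Upper bounds of this type are recognized to be difficult for mixtures; see the discussion of condition A3 in [18].

We consider the model

$$f(x)=\sum_j w_j\varphi_\sigma(x-\mu_j),\tag{1}$$

where $\varphi_\sigma$ is the $N(0,\sigma^2)$ density. Each observation has a latent label, equal to $j$ with probability $w_j$. Let $n_j$ be the number of observations with label $j$. A *cluster* is a component with $n_j>0$, and $N$ is the number of clusters.

**Notation.** We write $L=\log n$, $K_\sigma$ for convolution with $\varphi_\sigma$, and $G=\sum_j w_j\delta_{\mu_j}$. The distributions with densities $f$ and $f_0$ are $F$ and $F_0$, and $d(f,f_0)=\|\sqrt f-\sqrt{f_0}\|_2$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. We write $A\preceq B$ if, uniformly in the arguments, $|A|$ is at most $n^{o(1)}B$ plus a negligible term. The proofs involve a fixed small number $\delta\in(0,1/100)$. Constants denoted $C$ do not depend on $\delta$, whereas constants denoted $c>0$ may. All bounds are for sufficiently large $n$.

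**Conditions on $f_0$.** The observations $X_1,\dots,X_n$ are i.i.d. with density $f_0=e^{-V}$ on $\mathbb R$. We put $g=\sqrt{f_0}$ and fix $\beta>0$.

1. *Smoothness.* For every $\gamma<\beta$, the Hölder norm of order $\gamma$ of $V$ on $[x-1,x+1]$ is bounded by a polynomial in $|x|$.
2. *Tails.* $V(x)/|x|^p\to v$ as $|x|\to\infty$, for some $p,v>0$.
3. *Self-similarity.* As $\xi\to\infty$,
$$H(\xi):=\frac1{2\pi}\int_{|t|>\xi}|\hat g(t)|^2\,dt\asymp\xi^{-2\beta}.$$

Condition 3 says that $f_0$ is not smoother than $\beta$. It is needed only when the bandwidth is learned from the data.

**Prior ($\Pi$).** Let $\{(y_j,\mu_j)\}$ be a Poisson process on $(0,\infty)\times\mathbb R$ with intensity

$$\nu(dy,d\mu)=\alpha\,y^{a-1}e^{-y}\,e^{-U(\mu)}\,dy\,d\mu,\qquad \alpha>0,\quad a\ge0,\tag{2}$$

conditioned to be nonempty. Put $Y=\sum_j y_j$ and $w_j=y_j/Y$. For $a=0$, $G$ is a Dirichlet process. For $a>0$ we obtain the prior of [10] with Poisson process locations and Dirichlet$(a,\dots,a)$ weights.

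The base density $e^{-U}$ is positive and continuous. We assume that $U(x)\ge|x|^{c}$ for some $c>0$ and all large $|x|$, and that $U(x)/V(x)\to u\in[0,\infty)$ as $|x|\to\infty$. The bandwidth $\sigma$ is independent of the Poisson process and has an inverse Gamma distribution.

The central object is the function

$$\rho_\sigma(x)=\frac{1}{2\pi\sigma}\sqrt{\log_+\big(n\sigma f_0(x)\big)}.\tag{3}$$

Let $s=1/(2\beta+1)$, and define

$$\ell=(1-s)L,\qquad x_n=(\ell/v)^{1/p},\qquad I_p=\int_{-1}^1\sqrt{1-|x|^p}\,dx.$$

**Theorem 1.** *Let $f_0$ satisfy Conditions 1–3, and number the clusters so that $\mu_1<\dots<\mu_N$. For every $\epsilon>0$, the posterior probability that (i)–(iii) hold tends to one in $F_0^n$-probability.*

*(i) $|N/\int\rho_\sigma-1|<\epsilon$.*

*(ii) The empirical distribution function of $\mu_1/x_n,\dots,\mu_N/x_n$ is uniformly within $\epsilon$ of the distribution function with density $I_p^{-1}\sqrt{1-|x|^p}$ on $[-1,1]$.*

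*(iii) For all but $\epsilon N$ indices $j$,*

$$\big|(\mu_{j+1}-\mu_j)\rho_\sigma(\mu_j)-1\big|<\epsilon,\qquad \Big|\frac{n_j\,\rho_\sigma(\mu_j)}{nf_0(\mu_j)}-1\Big|<\epsilon.$$

The second theorem identifies the bandwidth and the marginal likelihood ratio $Z_n=\int\prod_i(f/f_0)(X_i)\,d\Pi$. Define

$$\xi_\sigma=\frac{\sqrt\ell}{\sigma},\qquad W(\sigma)=\frac{I_px_n\xi_\sigma}{2\pi},\qquad \kappa=\frac{s}{1-s}+\frac{2(p+a+u)}{3p+2},$$

$$Q(\sigma)=\kappa\,\ell\,W(\sigma),\qquad R(\sigma)=2nH(\xi_\sigma)+Q(\sigma),\qquad R_n=\inf_{\sigma>0}R(\sigma).$$

**Theorem 2.** *Under Conditions 1–3, $\log Z_n=-(1+o_P(1))R_n$. With posterior probability tending to one,*

$$N\asymp n^{\frac1{2\beta+1}}(\log n)^{\frac{2\beta/p-1}{2\beta+1}}.$$

*If moreover $H(\xi)\sim b\,\xi^{-2\beta}$, put*

$$\sigma_n=\sqrt\ell\,\Big(\frac{\kappa I_p\,\ell\,x_n}{8\pi\beta b\,n}\Big)^{1/(2\beta+1)}.$$

*Then $R_n\sim(1+\frac1{2\beta})Q(\sigma_n)$, and the posterior distributions of $\sigma/\sigma_n$ and $N/W(\sigma_n)$ concentrate at one.*

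A prescribed bandwidth produces the same structure, also for infinitely smooth densities.

**Theorem 3.** *Let $f_0$ satisfy Conditions 1 and 2. Replace the prior on the bandwidth by $\sigma=n^{-s}$, where now $1/(2\beta+1)<s<1$, and use this $s$ in the definitions above. Then the conclusion of Theorem 1 holds, and $\log Z_n=-(1+o_P(1))Q(\sigma)$.*

The idea of the proof is as follows. Near $x$, the data determine the Fourier transform of $G$ up to frequency $2\pi\rho_\sigma(x)$. A positive measure needs $\rho_\sigma(x)$ atoms per unit length to meet these constraints, and it can attain this minimum only by being close to a lattice. The prior charges $sL$ for each additional atom, and so forces the minimum to be attained.

The total cost of a necessary atom at $x$ turns out to be

$$\mathcal C(x)=\tfrac23(\ell-V(x))_++sL+(a+u)V(x).$$

Under the density in (ii), $|x|^p$ has mean $2/(3p+2)$. Condition 2 therefore gives, for $\sigma=n^{-s+o(1)}$,

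$$\int\rho_\sigma\sim W(\sigma),\qquad \int\rho_\sigma\,\mathcal C\sim Q(\sigma).\tag{4}$$

The same holds for Riemann sums with mesh tending to zero.

Several of our tools have antecedents. Truncated Fourier deconvolution replaces the iterated correction of [10], as in [19, 14]. Moment matching on short intervals goes back to [6]. Ma, Wu and Yang [12] used trigonometric moment matrices to bound approximation errors from below. Vandermonde Jacobians of moment maps are familiar from random matrix theory [9]. The use of upper bounds on prior mass to locate a posterior is as in [4].

## 2. Approximation of smooth densities

In Sections 2 and 3 we take $s\in[1/(2\beta+1),1)$ and, unless stated otherwise, $\sigma=n^{-s+o(1)}$. The bounds are uniform in $\sigma$ when this $o(1)$ is dominated by a given null sequence. Thus

$$n\sigma=n^{o(1)}e^{\ell},\qquad \sigma^\beta\le n^{o(1)}e^{-\ell/2},\qquad 1/\sigma=o(Q(\sigma)).\tag{5}$$

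**Lemma 1.** *Let $n^{-1}\le\sigma\le n^{-c}$ and $1\le A\le n$. Suppose that $|D(z)|\lesssim AL^{m+1}\sigma^{-1}(1+|z|/\sigma)^{-m}$ for every $m$. Let $q$ be $f_0$ or $g$, and let $P_x$ be its Taylor polynomial at $x$, of the largest degree smaller than $\beta$. Then, on $\mathbb R$,*

$$|D|*q\preceq Aq,\qquad (D*q)(x)-(D*P_x)(x)\preceq A\sigma^\beta q(x).$$

*Proof.* The function $q$ and the coefficients of $P_x$ are bounded, so the region $|z|>\sqrt\sigma$ contributes a negligible amount to the convolutions. If $|x|>L^{2/p}$, the remaining part is negligible too, by Conditions 1 and 2.

If $|x|\le L^{2/p}$ and $|z|\le\sqrt\sigma$, Condition 1 gives $q(x-z)\sim q(x)$. For each $\gamma<\beta$ close to $\beta$ it also gives $|q(x-z)-P_x(x-z)|\le L^{O(1)}q(x)|z|^\gamma$. Integrate against $|D|$ and let $\gamma\uparrow\beta$. □

Fix a smooth even function $\Psi$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-1-\delta,1+\delta]$. Let $S_\xi$ be the operator with Fourier multiplier $\Psi(t/\xi)$. It reproduces polynomials, so Lemma 1 gives

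$$g-S_\xi g\preceq\sigma^\beta g\qquad\text{for }\xi\asymp\xi_\sigma.\tag{6}$$

Let $\bar x_n=(10L/v)^{1/p}$ and $E_n=[-\bar x_n,\bar x_n]$.

**Lemma 2.** *There is a function $h$ with $h-f_0\preceq n^{-c}f_0$ and $K_\sigma h-f_0\preceq\sigma^\beta f_0$, such that*

$$\mathcal E(\sigma):=n\int_{E_n}\frac{(K_\sigma h-f_0)^2}{f_0}\le(4+o(1))\,nH\big((1-4\delta)\xi_\sigma\big)+o(1/\sigma).$$

*Proof.* Write $\xi=\xi_\sigma$, and put $g_1=S_{(1-4\delta)\xi}g$, $g_2=S_{\delta\xi}g$ and $f_1=2g_1g_2-g_2^2$. The spectrum of $f_1$ lies in $\{|t|\le(1-2\delta)\xi\}$. By (6),

$$f_1-f_0=2g_2(g_1-g)-(g-g_2)^2\preceq\sigma^\beta f_0.\tag{7}$$

Define $D$ by $\hat D(t)=e^{\sigma^2t^2/2}\Psi\big(t/((1-2\delta)\xi)\big)$, and put $h=D*f_1$. Then $K_\sigma h=f_1$.

Integration by parts shows that Lemma 1 applies to $D$ with $A=e^{(1-\delta)^2\ell/2}$, and $A\sigma^\beta\le n^{-c}$ by (5). On polynomials $D$ acts as $K_\sigma^{-1}$, so that $(D*P_x)(x)-f_0(x)\preceq\sigma^2f_0(x)$. Together with (7) this gives $h-f_0\preceq n^{-c}f_0$.

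On $E_n$, (7) gives

$$(f_1-f_0)/g=(2+o(1))(g_1-g)+O(n^{o(1)}\sigma^{2\beta}g).$$

The last assertion follows, because $\|g_1-g\|_2^2\le H((1-4\delta)\xi)$ and $n\sigma^{4\beta}\le n^{-c}/\sigma$. □

The next lemma shows that this error cannot be avoided, and that a single linear statistic detects it.

**Lemma 3.** *Assume Condition 3, let $s=1/(2\beta+1)$, and let $n^{-s-o(1)}\le\sigma\le n^{-s/2}$. There are a number $H_\sigma\ge H((1+6\delta)\xi_\sigma)$ and a function $\zeta=\zeta_\sigma$ such that*

$$\|\zeta\|_\infty\le n^{o(1)}\sigma^\beta,\qquad F_0\zeta^2\le(1+o(1))H_\sigma,\qquad F_0\zeta\ge(2-o(1))H_\sigma.$$

*Moreover, $F\zeta=o(H_\sigma)$ uniformly over all mixtures (1) with bandwidth at least $\sigma$.*

*Proof.* With $\xi=\xi_\sigma$, put

$$r=g-S_{(1+4\delta)\xi}g,\qquad g_2=S_{\delta\xi}g,\qquad \omega=S_{\delta\xi}\min(1/g,n),$$

and take $\zeta=r\omega$ and $H_\sigma=\|r\|_2^2$. Then $H_\sigma\ge H((1+6\delta)\xi)$. By Condition 3, both $H_\sigma$ and $\|g-g_2\|_2^2$ are of order $\xi^{-2\beta}$.

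The logarithm of $\min(1/g,n)$ varies by $o(1)$ over distances $\sqrt\sigma$. Hence $\omega\sim\min(1/g,n)$ uniformly. With (6) this proves the first two bounds.

Next expand $f_0=g_2^2+2g_2(g-g_2)+(g-g_2)^2$, and integrate each term against $\zeta$. The first integral vanishes, because $r$ and $\omega g_2^2$ have disjoint spectra. The third is $O(\|\zeta\|_\infty H_\sigma)$.

In the second integral, $\omega g_2\to1$ uniformly on $\{g\ge1/n\}$. On the complement $\omega g_2$ is bounded and $|r|\le1/n$, while $\|g-g_2\|_1=O(1)$. Since $\int rg_2=0$, we find

$$F_0\zeta=2\int rg+o(H_\sigma).$$

Parseval's identity and $0\le\Psi\le1$ give $\int rg\ge H_\sigma$.

Finally, the spectrum of $\zeta$ lies in $\{|t|\ge(1+2\delta)\xi\}$. Thus $K_\sigma\zeta=D*\zeta$, where $\hat D(t)=e^{-\sigma^2t^2/2}(1-\Psi(t/\xi'))$ and $\xi'=(1+\delta/2)\xi$. The inequality $\|D\|_1^2\lesssim\|\hat D\|_2\|\hat D'\|_2$ gives

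$$\|D\|_1\le n^{o(1)}e^{-(1+\delta)\ell/2}\le n^{-c}\sigma^\beta.$$

A mixture with bandwidth at least $\sigma$ is $K_\sigma$ applied to a probability measure. Therefore $|F\zeta|\le\|K_\sigma\zeta\|_\infty=o(H_\sigma)$. □

## 3. The prior mass of approximating mixtures

We cut the line into blocks $B=[x_B,x_B+\lambda)$, where $\lambda=\sigma L^4$ and $x_B\in\lambda\mathbb Z$. On the blocks that we use, $f_0\sim f_0(x_B)$ and $U=uV(x_B)+o(L)$.

Each block will be assigned an integer $M$ with $L^4\le M\le L^5$. The upper bound makes factors such as $M!$ and $M^{O(M)}$ equal to $e^{o(ML)}$, so that they do not affect the leading term.

An atom is *large* if $y_j\ge e^{-L^2}$ and *small* otherwise. Let $N^*$ be the number of large atoms. Conditioning on a nonempty process only multiplies probabilities by a constant, and we ignore it. Then $N^*$ is Poisson with mean $O(L^2)$. The exponential Markov inequality gives

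$$\Pi\Big(\sum_{\rm small}y_j>ne^{-L^2}\Big)\lesssim e^{-n}.\tag{8}$$

### 3.1. The lower bound

**Lemma 4.** *Given $\sigma$, with prior probability at least $\exp\{-(1+C\sqrt\delta)Q(\sigma)\}$ the mixture $f$ satisfies*

$$nF_0\log\frac{f_0}f\le(\tfrac12+o(1))\mathcal E(\sigma)+o(1/\sigma),\qquad n\operatorname{Var}_{F_0}\log\frac{f_0}f\lesssim\mathcal E(\sigma)+1/\sigma.$$

*Proof.* We use the blocks that meet $[-\bar x_n-1,\bar x_n+1]$. Regard such a block as an arc of a circle of length $\lambda'=(1+\delta)\lambda$, and put

$$\ell_B'=(\ell-V(x_B))_++\delta L,\qquad \tau=e^{-\ell_B'/2},\qquad M=M_B=\Big\lceil\frac{\lambda'\sqrt{\ell_B'}}{2\pi\sigma}\Big\rceil,\qquad t_k=\frac{2\pi k}{\lambda'}.$$

*A family of perturbations.* Let $\mathcal T$ be the space of real trigonometric polynomials with period $\lambda'$ and degree less than $M$, normed by $\|\psi\|_B^2=\lambda^{-1}\int_B\psi^2$. By (A2) in the Appendix, $|\psi|$ exceeds half its maximum over $B$ on a subinterval of length $\gtrsim\lambda/M^2$. Thus

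$$\lambda\sup_B|\psi'|\lesssim M^2\sup_B|\psi|,\qquad \sup_B|\psi|\lesssim\min\Big(M\|\psi\|_B,\ \frac{M^2}{\lambda}\int_B|\psi|\Big).\tag{9}$$

Let $K_\sigma^\circ$ be convolution with the periodized kernel, acting on $L_2(dx/\lambda)$ of the circle. Define

$$\mathcal U=\{\psi\in\mathcal T:\ \|\psi\|_B\le M^{-2},\ \|K_\sigma^\circ(\psi1_B)\|\le\tau\}.$$

The map $\psi\mapsto K_\sigma^\circ(\psi1_B)$ is the restriction of $K_\sigma^\circ$ to a subspace of dimension $2M-1$. Its singular values are therefore dominated by the numbers $e^{-\sigma^2t_k^2/2}$, $|k|<M$, all of which are at least $\tau$. It follows that $\mathcal U$ contains a box with half-sides $(2M)^{-3}\tau e^{\sigma^2t_k^2/2}$. Summing the logarithms,

$$\operatorname{vol}(\mathcal U)\ge\exp\{-\tfrac23M\ell_B'-o(ML)\}.\tag{10}$$

*Quadrature.* For $\psi\in\mathcal U$, the measure $(h+f_0(x_B)\psi)1_B\,dx$ has density $(1+o(1))f_0(x_B)$ on $B$, by Lemma 2 and (9). By (A1) there is a positive measure

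$$\lambda f_0(x_B)\sum_{j=1}^Mz_j\delta_{\mu_j},\qquad \mu_1=x_B,\tag{11}$$

with the same integrals on $\mathcal T$.

The other nodes lie in the interior of $B$. Indeed, if $\mu_2$ did not, then

$$\sin\frac{\pi(x-\mu_1)}{\lambda'}\,\sin\frac{\pi(x-\mu_2)}{\lambda'}\prod_{j\ge3}\sin^2\frac{\pi(x-\mu_j)}{\lambda'}$$

would be a nonzero element of $\mathcal T$ that has constant sign on $B$ and vanishes at all nodes. Applying the quadrature to the constant one and to $\prod_{i\ne j}\sin^2(\pi(x-\mu_i)/\lambda')$, and using (9), we also get $M^{-2}\lesssim z_j\le2$.

Consider the map from $(z_1,\dots,z_M,\mu_2/\lambda,\dots,\mu_M/\lambda)$ to $(\sum_jz_j\psi_i(\mu_j))_i$, where $(\psi_i)$ is an orthonormal basis of $\mathcal T$. It sends the quadratures (11) onto a translate of $\mathcal U$. By (9), its Jacobian is at most $M^{O(M)}$. Hence the set of these quadratures also satisfies the volume bound (10). We let $\mu_1$ vary in $[x_B,x_B+e^{-L^2}]$, which contributes a factor $e^{-o(ML)}$.

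*Prior probability.* Put $y_j=\lambda f_0(x_B)z_j/\sigma=n^{o(1)}f_0(x_B)$. In the coordinates $(z_j,\mu_j/\lambda)$, the intensity (2) is at least

$$e^{-y_j}\exp\{-sL-(a+u)V(x_B)-o(L)\}.$$

The sum of the $y_j$ over all blocks is at most $2/\sigma$.

Consider the event that the large atoms form one such configuration in each block, that there are no other large atoms, and that the small atoms have total mass at most $ne^{-L^2}$. By the Poisson density formula, (8) and (10), its probability is at least

$$\exp\Big\{-\sum_BM_B\big(\mathcal C(x_B)+\delta L\big)-2/\sigma-O(L^2)\Big\}.$$

Since $\sqrt{\ell_B'}\le\sqrt{(\ell-V(x_B))_+}+\sqrt{\delta L}$ and $\bar x_n\asymp x_n$, (4) shows that this is at least $\exp\{-(1+C\sqrt\delta)Q(\sigma)\}$.

*Approximation.* On this event put $\tilde f=\sigma Yf$. On $E_n$, up to a negligible term, $\tilde f-K_\sigma h$ is a sum over blocks. The summand for $B$ is $K_\sigma$ applied to the difference between (11) and $h1_B\,dx$.

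This summand is negligible at distance more than $\delta\lambda/2$ from $B$. Within that distance, $K_\sigma$ may be replaced by $K_\sigma^\circ$ with negligible error. Because the Fourier coefficients of order less than $M$ have been matched, the summand then equals

$$f_0(x_B)\big\{K_\sigma^\circ(\psi1_B)+O(n^{o(1)}\tau)\big\}.$$

Each point is affected by at most two blocks, and $f_0(x_B)\tau^2\le n^{-\delta}e^{-\ell}$. Consequently $\tilde f/f_0\to1$ uniformly on $E_n$, and

$$n\int_{E_n}\frac{(\tilde f-K_\sigma h)^2}{f_0}\le\frac{n^{-\delta+o(1)}}\sigma.\tag{12}$$

The inequality $\log(\sigma Y)\le\sigma Y-1$ gives

$$F_0\log\frac{f_0}{f}\le\int\Big(f_0\log\frac{f_0}{\tilde f}+\tilde f-f_0\Big).$$

On $E_n$ the integrand is $(\frac12+o(1))(\tilde f-f_0)^2/f_0$.

Outside $E_n$, the function $\tilde f$ has mass at most $n^{-9}$. An atom near the origin shows that $|\log\tilde f(x)|\lesssim L+(1+x^2)/\sigma^2$. By Condition 2, the complement of $E_n$ therefore contributes $O(n^{-5})$, both to this integral and to $F_0\log^2(f_0/\tilde f)$. The latter quantity bounds the variance in the statement. Both assertions now follow from (12). □

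### 3.2. The upper bound

Given a sequence $\eta_n\to0$, let $\mathcal A_n$ be the set of parameters for which

$$\begin{gathered}
n^{-s-\eta_n}\le\sigma\le n^{-s+\eta_n},\qquad d^2(f,f_0)\le n^{\eta_n}e^{-\ell},\qquad N^*\le n^{s+\eta_n},\\
n^{-1}\le Y\le n^{s+\eta_n},\qquad \sum_{\rm small}y_j\le ne^{-L^2}.
\end{gathered}\tag{13}$$

A block is *inner* if it is contained in $[-(1-\delta)x_n,(1-\delta)x_n]$. There are $n^{s+o(1)}$ inner blocks, and for each of them $\ell_B:=\ell-V(x_B)\ge cL$.

An inner block is *good* if it contains at most $n^{\eta_n'}$ large atoms and $\int_B(\sqrt f-\sqrt{f_0})^2\le n^{-1+\eta_n'}$. By Markov's inequality we can choose $\eta_n'\to0$ so that, on $\mathcal A_n$, all but a fraction $o(1)$ of the inner blocks are good.

For an inner block we now put

$$M=M_B=\Big\lfloor\frac{(1-\delta)\lambda\sqrt{\ell_B}}{2\pi\sigma}\Big\rfloor,\qquad m=m_B=\lfloor(1-20\delta)M\rfloor,\qquad t_k=\frac{2\pi k}\lambda.$$

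By (4), with sums over the good blocks,

$$(1-C\delta)W(\sigma)\le\sum m_B\le\sum M_B\le W(\sigma),\qquad \sum M_B\,\mathcal C(x_B)\ge(1-C\delta)Q(\sigma).\tag{14}$$

Let $B'$ be $B$ with an interval of length $\delta\lambda$ removed at each end, and let $\chi=1_{B'}*\varphi_{\sigma L}$. For the large atoms in $B$ define

$$z_j=\frac{\chi(\mu_j)w_j}{\lambda f_0(x_B)},\qquad \theta_j=\frac{2\pi(\mu_j-x_B)}\lambda,\qquad c_k=\sum_jz_je^{-ik\theta_j}.$$

With $\mathbf e(\theta)=(e^{-ik\theta})_{0\le k<M}$, the Toeplitz matrix of these moments is

$$T=\sum_jz_j\,\mathbf e(\theta_j)\mathbf e(\theta_j)^*.$$

**Lemma 5.** *On $\mathcal A_n$, the atoms in a good block satisfy $y_j\le n^{o(1)}f_0(x_B)$. There are numbers $c_k^0$, not depending on the atoms, such that*

$$|c_k-c_k^0|\le n^{o(1)}e^{(\sigma^2t_k^2-\ell_B)/2},\qquad |k|<M.\tag{15}$$

*Moreover $\|T-I\|_{\rm HS}^2\le5\delta M$. In particular, at least $m$ eigenvalues of $T$ are at least $1/2$.*

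*Proof.* We have $nF_0(B)=n^{o(1)}e^{\ell_B}$. The definition of a good block and the Cauchy–Schwarz inequality give

$$\int_B|f-f_0|\le n^{o(1)}\lambda f_0(x_B)e^{-\ell_B/2}.\tag{16}$$

A component centred in $B$ gives at least a third of its mass to $B$. Hence $y_j\le3YF(B)\le n^{o(1)}f_0(x_B)$.

Put $\varsigma=\sigma L$ and $\varsigma_1^2=\varsigma^2-\sigma^2$. Taking Fourier transforms shows that $K_\sigma$ maps

$$e^{\sigma^2\varsigma^2t^2/(2\varsigma_1^2)}\,\varphi_{\varsigma_1}(x)\,e^{-itx\varsigma^2/\varsigma_1^2}\qquad\text{to}\qquad\varphi_\varsigma(x)e^{-itx}.$$

Translate this identity, adjust the phase, and integrate over $B'$. For $|k|<M$ we obtain functions $q_k$ with

$$K_\sigma q_k(x)=\chi(x)e^{-it_kx},\qquad |q_k|\le2e^{\sigma^2t_k^2/2}\,(1_{B'}*\varphi_{\varsigma_1}).$$

Both $\chi$ and $q_k$ are negligible outside $B$, and the small atoms have negligible total weight. So, up to a negligible term,

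$$\lambda f_0(x_B)\,c_k=\int K_\sigma q_k\,dG=\int q_kf.$$

Define $c_k^0$ by $\lambda f_0(x_B)c_k^0=\int q_kf_0$. Then (16) gives (15). The right side of (15) is at most $n^{-c}$, because $\sigma^2t_k^2\le(1-\delta)^2\ell_B$.

Let $P$ be the Taylor polynomial of $f_0$ at $x_B$. On $B$ we have $f_0-P\preceq\sigma^\beta f_0(x_B)$ and $K_\sigma^{-1}P=f_0(x_B)(1+O(n^{-c}))$. Since $\int q_kP=\int(K_\sigma q_k)(K_\sigma^{-1}P)$, it follows from (5) that

$$c_k^0=\lambda^{-1}\int_B\chi(x)e^{-it_kx}\,dx+O(n^{-c}).$$

By Parseval's identity, $\|T-I\|_{\rm HS}^2\le M\lambda^{-1}\int_B(1-\chi)^2+o(1)\le5\delta M$. □

**Lemma 6.** *For every fixed $\eta\in(0,1)$,*

$$\Pi(\mathcal A_n\mid\sigma)\le e^{-(1-C\delta)Q(\sigma)},$$

$$\Pi\big(\mathcal A_n,\ N^*\ge(1+\eta)W(\sigma)\mid\sigma\big)\le e^{-(1-C\delta)Q(\sigma)-\eta sLW(\sigma)}.$$

*Proof.* We select $m$ atoms in each good block at which the moment map has a large Jacobian. We then integrate over these atoms while holding all others fixed.

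*Selection.* By Lemma 5, the $m$th elementary symmetric function of the eigenvalues of $T$ is at least $2^{-m}$. By the Cauchy–Binet formula it equals

$$\sum_{|S|=m}\ \prod_{j\in S}z_j\ \det\big(\mathbf e(\theta_i)^*\mathbf e(\theta_j)\big)_{i,j\in S}.$$

The sum has at most $n^{\eta_n'm}$ terms. So one term, indexed by $S$ say, is at least $e^{-o(ML)}$.

The vectors $\mathbf e(2\pi i/M)/\sqrt M$, $0\le i<M$, form an orthonormal basis. A second application of Cauchy–Binet writes the Gram determinant of $S$ as a sum of at most $2^M$ squared determinants, each obtained by adjoining $M-m$ of these basis vectors. Hence there is a set $S'$ of $M-m$ grid angles $2\pi i/M$ such that

$$\Delta^2\prod_{j\in S}z_j\ge e^{-o(ML)}.\tag{17}$$

Here $\Delta$ is the modulus of the Vandermonde determinant of the $M$ points $e^{i\theta}$ given by $S$ and $S'$.

*Union bound.* Round $Y$ to a geometric grid of ratio $1+1/n$, and use the rounded value in the definition of the $z_j$. This changes each $c_k$ by $O(1/n)$, and so preserves (15) and (17). The rounded value, the collection of good blocks and the sets $S'$ can be chosen in $e^{o(Q(\sigma))}$ ways. We fix one choice.

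For fixed $\mu_j$, the variable $z_j$ is now a fixed multiple of $y_j$, so that $dy/y=dz/z$. By the bound on $y_j$ in Lemma 5, the intensity (2) of a selected atom is at most

$$\Theta_B\,\frac{dz}z\,d\theta,\qquad \Theta_B=\exp\{-sL-(a+u)V(x_B)+o(L)\}.\tag{18}$$

*Integration in one block.* Fix all atoms other than the selected ones. By (15), the moments of orders $0\le k<M$ of the selected atoms lie in a fixed product $\mathcal P\subset\mathbb R\times\mathbb C^{M-1}$ of an interval and discs. We may take all radii at least $n^{-1/2}$, and

$$\operatorname{vol}(\mathcal P)\le\exp\Big\{\sum_{|k|<M}\tfrac12(\sigma^2t_k^2-\ell_B)+o(ML)\Big\}\le e^{-\frac23M\ell_B+o(ML)}.\tag{19}$$

Let $\mathcal D$ be the set of $(z_j,\theta_j)_{j\le m}$ that satisfy this constraint and (17).

Choose $\theta_*\in S'$. We introduce $2(M-m)-1$ auxiliary real variables $r_\theta$ and $r_\theta'$, and consider the map $\Phi$ with coordinates

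$$\Phi_k=\sum_{j\le m}z_je^{-ik\theta_j}+\sum_{\theta\in S'}r_\theta e^{-ik\theta}-\sum_{\theta\in S'\setminus\{\theta_*\}}ik\,r_\theta'e^{-ik\theta},\qquad 0\le k<M.$$

It maps $2M-1$ real variables into $\mathbb R\times\mathbb C^{M-1}$. Adjoining the conjugate coordinates turns its derivative into a confluent Vandermonde matrix with $M-1$ double nodes and one simple node. By (A3), its real Jacobian is at least $8^{-M}\Delta^4\prod_jz_j$.

The map is at most $m!$-to-one where $\Delta\ne0$ and all $z_j>0$. To see this, note that the difference of two preimages is a combination of at most $2m+2(M-m)-1=2M-1$ Hermite functionals which annihilates the trigonometric polynomials of degree less than $M$. By (A3) this combination is zero.

Let each auxiliary variable range over $[0,1/n]$. The image of $\mathcal D$ times this cube lies in the set obtained by doubling the radii of $\mathcal P$. The change of variables formula and (19) give

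$$\int_{\mathcal D}\Delta^4\prod_j z_j\,dz_j\,d\theta_j\le n^{2(M-m)}e^{-\frac23M\ell_B+o(ML)}.$$

Squaring (17) shows that $\prod_jz_j^{-1}\le e^{o(ML)}\Delta^4\prod_jz_j$ on $\mathcal D$. Combining this with (18),

$$\Theta_B^m\int_{\mathcal D}\prod_j\frac{dz_j\,d\theta_j}{z_j}\le\exp\{-M\,\mathcal C(x_B)+C\delta ML\}.\tag{20}$$

*All blocks together.* Apply the Mecke formula (A4) to the selected atoms of all good blocks. Given the remaining atoms, the constraints in different blocks involve different variables, and (20) holds uniformly. Taking the product and using (14) gives the first assertion.

If also $N^*\ge(1+\eta)W$, where $W=W(\sigma)$, then by (14) at least $\eta W$ large atoms remain. In the Mecke formula the remaining atoms again form the Poisson process (2). We thus gain a factor at most $(CL^2/(\eta W))^{\eta W}=e^{-(s-o(1))\eta LW}$. □

### 3.3. Mixtures with a nearly minimal number of atoms

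The next lemma is deterministic. Let $N_B^*$ be the number of large atoms in $B$, and write $W=W(\sigma)$.

**Lemma 7.** *Suppose that the parameter belongs to $\mathcal A_n$ and that $N^*\le(1+\delta)W$. Then, summing over all blocks,*

$$\sum_B|N_B^*-\lambda\rho_\sigma(x_B)|\le C\delta W.\tag{21}$$

*Put $\epsilon=\delta^{1/6}$, and let $\mu_j^+$ be the location of the next large atom to the right of $\mu_j$. With at most $C\epsilon W$ exceptions, the large atoms satisfy*

$$|(\mu_j^+-\mu_j)\rho_\sigma(\mu_j)-1|\le C\epsilon,\qquad \Big|\frac{w_j\rho_\sigma(\mu_j)}{f_0(\mu_j)}-1\Big|\le C\epsilon,\qquad nw_j\ge L^2.$$

*Proof.* In a good block $N_B^*\ge\operatorname{rank}T\ge m_B$. Together with (14) and the bound on $N^*$, this gives $\sum_{\rm good}|N_B^*-M_B|\le C\delta W$. It also leaves at most $C\delta W$ large atoms outside the good blocks. On an inner block $|\lambda\rho_\sigma/M_B-1|\le C\delta$, so (21) follows.

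In a good block consider the Gram matrix $\Gamma=\big(\sqrt{z_iz_j}\,\mathbf e(\theta_i)^*\mathbf e(\theta_j)\big)$ of all large atoms. It has the same nonzero eigenvalues as $T$. Therefore

$$\|\Gamma-I\|_{\rm HS}^2=\|T-I\|_{\rm HS}^2+N_B^*-M_B,$$

and the sum of these quantities over the good blocks is at most $C\delta W$.

Call a large atom in a good block *regular* if its row of $\Gamma-I$ has norm at most $\epsilon^2$. All but $C\epsilon^2W$ large atoms are regular. The diagonal entry shows that a regular atom has $|Mz_j-1|\le\epsilon^2$.

Suppose that two regular atoms in one block are at distance $x\lambda/M$, where $0<x\le1$. Their off-diagonal entry gives

$$\epsilon^2\ge(1-\epsilon^2)\frac{\sin\pi x}{M\sin(\pi x/M)}\ge(1-\epsilon^2)(1-x).$$

Thus, in units of $\lambda/M$, all gaps between consecutive regular atoms of a block are at least $1-2\epsilon^2$.

Over all good blocks there are at least $(1-C\epsilon^2)W$ such gaps, and their sum in these units is at most $\sum M_B\le W$. Hence at most $C\epsilon W$ of them exceed $1+\epsilon$. Each large atom that is not regular interrupts at most one gap. This proves the assertion on spacings.

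By the same separation, at most $C\delta W$ regular atoms lie within $2\delta\lambda$ of an end of their block. For the others $\chi(\mu_j)=1-o(1)$, so $w_j$ is within a factor $1\pm C\epsilon$ of $\lambda f_0(x_B)/M$. In particular $nw_j\ge n^{-o(1)}e^{\ell_B}\ge L^2$. □

## 4. The proofs of Theorems 1–3

In the setting of Theorem 3 we put $R_n=Q(n^{-s})$. In the setting of Theorems 1 and 2, Condition 3 shows that $R$ has a minimizer $\sigma_*$, and that

$$R(\sigma)\le2R_n\quad\Longrightarrow\quad \xi_\sigma\asymp\big(n/L^{1+1/p}\big)^{1/(2\beta+1)}\ \text{ and }\ Q(\sigma)\asymp R_n.\tag{22}$$

In both settings $R_n=n^{s+o(1)}$. We call an event *unlikely* if its posterior probability tends to zero in $F_0^n$-probability.

*Step 1: a lower bound for $Z_n$.* For any set $\mathcal B$ of parameters, Jensen's and Chebyshev's inequalities give

$$\log Z_n\ge\log\Pi(\mathcal B)-n\sup_{\mathcal B}F_0\log\frac{f_0}f-O_P\Big(\sqrt{n\sup_{\mathcal B}\operatorname{Var}_{F_0}\log(f_0/f)}\Big).$$

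For the random bandwidth, apply Lemmas 2 and 4 with $\sigma\in[(1-5\delta)\sigma_*,(1-4\delta)\sigma_*]$. This interval has prior probability $e^{-O(1/\sigma_*)}=e^{-o(R_n)}$. On it, $H((1-4\delta)\xi_\sigma)\le H(\xi_{\sigma_*})$ and $Q(\sigma)\le(1+C\delta)Q(\sigma_*)$.

For the prescribed bandwidth, apply Lemma 4 with $\mathcal E(\sigma)\le n^{1+o(1)}\sigma^{2\beta}=o(1/\sigma)$.

As $\delta$ is arbitrary, in both cases

$$\log Z_n\ge-(1+o_P(1))R_n.\tag{23}$$

For an event determined by the parameters and the labels, the numerator in Bayes' formula has $F_0^n$-expectation equal to the prior probability of the event. Hence every such event of prior probability at most $e^{-3R_n}$ is unlikely.

*Step 2: reduction to $\mathcal A_n$.* By Step 1, (8) and the tails of the prior, the following events are unlikely:

- one of $N^*$, $Y$ and $1/\sigma$ exceeds $R_nL$;
- $\sigma>e^n$;
- the small atoms have total mass above $ne^{-L^2}$;
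- a large atom lies outside $[-n^C,n^C]$, for a sufficiently large $C$.

The event $Y<1/n$ is unlikely as well. Indeed, given $G$ and the data, $Y$ is Gamma distributed with unit scale. Its shape is $\alpha$ if $a=0$ and at least $a$ otherwise.

For the remaining mixtures, discard the small atoms, and round the weights, the locations and $\log\sigma$ with precision $n^{-4}$. This gives an $L_1$-net of radius $n^{-2}$ with $\exp\{O(R_nL^2)\}$ elements. Recall that $d^2$ is bounded by the $L_1$-distance. By (A5) and (23), the event $d^2(f,f_0)>CR_nL^3/n$ is unlikely.

For the random bandwidth it remains to bound $\sigma$ from above. Fix a small $\eta>0$, and apply Lemma 3 at the bandwidth $n^{-s+\eta}$. Since $|F_0\zeta-F\zeta|\le2\|\zeta\|_\infty d(f,f_0)$, every mixture with $\sigma\ge n^{-s+\eta}$ satisfies

$$d^2(f,f_0)\ge n^{2\beta\eta-o(1)}e^{-\ell}.$$

Such mixtures have just been excluded. Consequently, if $\eta_n\to0$ slowly enough, the complement of $\mathcal A_n$ is unlikely.

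*Step 3: the marginal likelihood and the bandwidth.* Consider first the random bandwidth. Let $\Omega_n$ be the event that

$$\frac1n\sum_i\zeta_{\sigma_0}(X_i)\ge2(1-\delta)H_{\sigma_0}$$

for every integer power $\sigma_0$ of $1+\delta$ in $[n^{-s-\eta_n}/2,\,n^{-s+\eta_n}]$. There are $O(L)$ such values, so $F_0^n(\Omega_n)\to1$ by Lemma 3 and Chebyshev's inequality.

Take a parameter in $\mathcal A_n$, and the grid value $\sigma_0\in(\sigma/(1+\delta),\sigma]$. For $\zeta=\zeta_{\sigma_0}$ we have $F\zeta=o(H_{\sigma_0})$, $\|\zeta\|_\infty\to0$ and

$$\sqrt{F\zeta^2}\le\sqrt{F_0\zeta^2}+\|\zeta\|_\infty d(f,f_0)\le(1+o(1))\sqrt{H_{\sigma_0}}.$$

Bernstein's inequality therefore gives

$$F^n(\Omega_n)\le\exp\{-2(1-3\delta)\,nH(\xi_{\sigma'})\},\qquad \sigma'=\sigma/(1+8\delta).\tag{24}$$

For $\mathcal B\subset\mathcal A_n$, Fubini's theorem gives

$$F_0^n\Big[1_{\Omega_n}\int_{\mathcal B}\prod_i\frac f{f_0}(X_i)\,d\Pi\Big]=\int_{\mathcal B}F^n(\Omega_n)\,d\Pi.\tag{25}$$

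By (24) and Lemma 6, the right side, conditionally on $\sigma$, is at most $e^{-(1-C\delta)R(\sigma')}$.

Take $\mathcal B=\mathcal A_n$, and use Markov's inequality and Step 2. Together with (23) this yields $\log Z_n=-(1+o_P(1))R_n$.

The same bound shows that, for a sufficiently large $C$, the event $R(\sigma')>(1+C\delta)R_n$ is unlikely. By (22), outside an unlikely event,

$$LW(\sigma)\asymp Q(\sigma)\asymp R_n,\qquad W(\sigma)\asymp n^{\frac1{2\beta+1}}L^{\frac{2\beta/p-1}{2\beta+1}},\tag{26}$$

with constants that do not depend on $\delta$.

Suppose that $H(\xi)\sim b\xi^{-2\beta}$. The definition of $\sigma_n$ then gives, locally uniformly in $t>0$,

$$\frac{R(t\sigma_n)}{Q(\sigma_n)}\to\frac{t^{2\beta}}{2\beta}+\frac1t.$$

The limit has its unique minimum at $t=1$. With (22) this gives the stated equivalent of $R_n$. As $\delta$ is arbitrary, it also shows that $\sigma/\sigma_n$ concentrates at one.

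For the prescribed bandwidth, take $\Omega_n$ to be the whole sample space. Then (25), Lemma 6 and (23) give $\log Z_n=-(1+o_P(1))Q(\sigma)$.

*Step 4: the number of large atoms.* Fix $\eta\in(0,1)$. Apply (25) to the part of $\mathcal A_n$ on which $N^*\ge(1+\eta)W(\sigma)$ and $LW(\sigma)\asymp R_n$. The second bound of Lemma 6 shows that the right side of (25) is at most

$$\exp\{-(1-C\delta)R_n-\eta R_n/C\}.$$

Choose $\delta$ small compared with $\eta$, and use (23). It follows that $N^*\ge(1+\eta)W(\sigma)$ is unlikely, for every $\eta>0$. Hence, for every fixed $\delta$, Lemma 7 applies outside an unlikely event.

*Step 5: from atoms to clusters.* Fix a parameter to which Lemma 7 applies and for which $LW\asymp R_n$. Under the prior, the counts $n_j$ are then multinomial.

Suppose that more than $\delta W$ large atoms with $nw_j\ge L^2$ have $|n_j/(nw_j)-1|>\delta$. At least half of them deviate in the same direction. Their total count is binomial with mean at least $\delta WL^2/2$. Chernoff's inequality and a union bound over sets of large atoms bound the probability of this event by $2^{2W+1}e^{-\delta^3WL^2/6}$.

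The small atoms have total weight at most $n^2e^{-L^2}$. They therefore receive more than $\delta W$ observations with probability at most $(n^3e^{-L^2})^{\delta W}$.

Both bounds are at most $e^{-cR_nL}$, so both events are unlikely by Step 1. Outside them, the set of clusters and the set of large atoms differ in at most $C\delta^{1/6}W$ elements. Moreover $|n_j/(nw_j)-1|\le\delta$ with at most $C\delta^{1/6}W$ exceptions.

As $\delta$ is arbitrary, assertions (i) and (ii) follow from (21), (4) and Condition 2. Assertion (iii) follows from the second part of Lemma 7, because inserting or deleting one point changes at most two gaps. Finally, (i), (4) and Step 3 give the assertions on $N$ in Theorem 2. □

## 5. Examples

### 5.1. Densities

Let

$$\sqrt{f_0(x)}\ \propto\ e^{-v(1+x^2)^{p/2}/2}\,\big(1+\epsilon\,\omega(x)\big),$$

where $\omega$ is periodic and $\epsilon\|\omega\|_\infty<1$. The first factor has a rapidly decreasing Fourier transform, so $H$ is governed by the Fourier coefficients of $\omega$.

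For $\omega(x)=\sum_{j\ge1}2^{-j\beta}\cos(2^jx)$, Conditions 1–3 hold. For $\omega(x)=\sum_{k\ge1}\pm k^{-\beta-1/2}\cos kx$ with independent random signs, they hold almost surely. In this second case also $H(\xi)\sim b\xi^{-2\beta}$, because the products of coefficients at any fixed nonzero lag average out by the strong law.

Theorem 3 applies to the standard normal density for every $s\in(0,1)$. It gives

$$N\sim\frac{(1-s)\,n^s\log n}{2\sqrt2},$$

and the cluster centres follow the semicircle law of radius $\sqrt{2(1-s)\log n}$.

For general $p$, (ii) and (iii) show that the empirical distribution of $(\log n_j)/\ell$ converges to the Beta$(3/2,1/p)$ distribution. Discarding the clusters with $n^{o(1)}$ members therefore leaves the leading term of $N$ unchanged. By (ii), any fixed interval contains only a vanishing fraction of the centres, however large a fraction of the observations it contains.

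### 5.2. Priors

A base density $N(0,\tau^2)$ gives $u=0$ if $p>2$, and $u=1/(2v\tau^2)$ if $p=2$. For $p<2$, a heavier base density is needed to meet our assumptions.

The parameter $\alpha$ does not appear in any of the limits. In particular, the mass parameter of the Dirichlet process has no first-order effect on the number of clusters, although a priori this number is close to $\alpha\log n$.

The parameter $a$ does appear. If $H(\xi)\sim b\xi^{-2\beta}$, then asymptotically $N$ is proportional to $\kappa^{-1/(2\beta+1)}$ and $R_n$ to $\kappa^{2\beta/(2\beta+1)}$. Since $\kappa$ increases with $a$, the Dirichlet process produces more clusters than the finite mixture with the same base density. It is also preferred by the Bayes factor, whose logarithm is of order $N\log n$.

## 6. Conclusion

For the densities considered here, the clusters of an adaptive normal mixture are the nodes of a nearly minimal quadrature rule for $f_0$. Their number is determined by the smoothness and the tails of $f_0$. Their spacing depends on $f_0(x)$ only through $\log(n\sigma f_0(x))$. To first order it is therefore the same at a mode as in a valley between two modes, and the centres should not be read as the locations of subpopulations.

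The argument uses that an additional atom costs a multiple of $\log n$. Under a geometric prior on the number of components the cost is bounded, and we do not know whether the lattice structure persists. We have also not treated component-specific variances. In higher dimensions Szegő quadrature would have to be replaced by positive cubature for a ball of frequencies, and it would be interesting to know which configurations the posterior then selects.

## Appendix A

We have used the following known results.

**(A1) Szegő quadrature** [8]. Given a finite positive measure with infinite support on a circle, an integer $M\ge1$ and a point of the circle, there is a positive measure with exactly $M$ atoms, one of them at that point, which gives the same integral to every trigonometric polynomial of degree less than $M$.

**(A2) Videnskii's inequality** [2, Section 5.1]. A real trigonometric polynomial $\psi$ with period $2\pi$ and degree at most $M$, where $M\ge2$, satisfies $\sup_J|\psi'|\le2M^2\sup_J|\psi|$ on every interval $J$ of length $\pi$. The same then holds on every longer interval.

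**(A3) Confluent Vandermonde determinants.** Let $\theta_1,\dots,\theta_q$ be distinct angles with multiplicities $m_j\in\{1,2\}$ summing to $2M-1$. Form a matrix from the columns $(e^{-ik\theta_j})_{|k|<M}$, together with their derivatives in $\theta_j$ when $m_j=2$. Its determinant has modulus

$$\prod_{j<j'}|e^{i\theta_j}-e^{i\theta_{j'}}|^{m_jm_{j'}}.$$

In particular, such Hermite functionals of total multiplicity at most $2M-1$ are linearly independent on the trigonometric polynomials of degree less than $M$.

**(A4) The multivariate Mecke formula** [11, Chapter 4]. For a Poisson process $\Xi$ with diffuse $\sigma$-finite intensity $\nu$, and a measurable function $\phi\ge0$,

$$E\sum_{\substack{x_1,\dots,x_m\in\Xi\\ \text{distinct}}}\phi\big(x_1,\dots,x_m,\Xi\setminus\{x_1,\dots,x_m\}\big)=\int E\,\phi(x_1,\dots,x_m,\Xi)\,d\nu^m.$$

**(A5) Existence of tests** [5, Section 7]. Suppose that $n\epsilon^2\ge1$ and that a set $\mathcal F$ of densities is covered by $e^{n\epsilon^2}$ Hellinger balls of radius $\epsilon$. For a universal constant $C$, there is a test of $f_0$ against $\{f\in\mathcal F:d(f,f_0)>C\epsilon\}$ whose error probabilities of both kinds are at most $e^{-n\epsilon^2}$.
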